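# How Many Tasks Determine a Shared Core? A Sharp Threshold for Multi-Task One-Shot Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective one-shot pruning keeps a core support common to all tasks and lets each task add private weights. We determine when a core learned from a few tasks also serves unseen ones, as measured by layer-wise reconstruction error. Suppose that every task's correlation matrix has smallest eigenvalue at least $1/\kappa$. The benchmark is the best core of $k$ out of $n$ weights, with $\delta k$ private weights per task. The learner may enlarge both budgets by a factor $A\in[1,\kappa]$. For fixed $\kappa$, $\delta$ and accuracy, $O(\log(n/k))$ tasks suffice on large layers to reach relative error $\kappa e/(A+(\kappa-A)e)$, where $e$ is the benchmark error. This curve is optimal in the worst case as $\delta\to0$: beating it by a constant takes $n^{\Omega(1/\log\log n)}$ tasks, whatever the running time. At fixed density, a number of tasks independent of the layer size can match the benchmark for every $\delta$ exactly when the enlargement is at least $\kappa$. With no enlargement, $k/\mathrm{polylog}\,k$ tasks can be necessary even at condition number $1.01$.

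## 1 Introduction

One-shot methods prune a large language model by fitting a sparse copy of each layer on calibration data [1, 2, 3]. The support they select depends on that data. To serve several capabilities, Chen et al. [4] proposed Multi-Objective One-Shot Pruning (MOSP). It first fixes a *core support*, meant to hold the weights that tasks have in common. Each task then adds private weights and refits the values.

A core contains millions of binary decisions, yet it is computed from a handful of datasets. If it captures what tasks share, it should also be useful on the next task. The usual counting bound guarantees this only when there are about as many tasks as core weights. This leaves a basic question open: how many tasks does it take to identify a core?

We show that the answer depends sharply on how much the learner may exceed the budget. The critical factor $\kappa$ is the reciprocal of the smallest eigenvalue of the correlation matrices. In the worst case, a core weight chosen from few tasks is worth $1/\kappa$ of one chosen with full knowledge of the task distribution.

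This paper makes three contributions.

- **A learner that needs few tasks (Theorem 1).** With $k$ core weights and $r\le k$ private weights, it needs on the order of $(k/r)\log(n/k)$ tasks for fixed $\kappa$ and accuracy, when $r$ is large. With budgets enlarged by $A\le\kappa$, it retains a fraction $A/\kappa$ of the optimal signal-to-error ratio.
- **A matching lower bound (Theorem 2).** For every $1\le A<\kappa$ and every error level, that fraction is optimal as $r/k\to0$, unless the number of tasks is $n^{\Omega(1/\log\log n)}$. No complexity assumption is used.
- **A sharp threshold at fixed density (Theorem 3 and Corollary 4).** The threshold for size-independent learning is $A=\kappa$, also when $\kappa$ bounds the ordinary condition number. At $A=1$, the counting bound is tight in $k$ up to logarithms, for every $\kappa>1$.

## 2 Background

### 2.1 One-Shot Pruning

Let $w\in\mathbb R^n\setminus\{0\}$ hold the dense weights of a layer. A *task* is a positive definite matrix $H$. For a layer with one output and activations $X$, it is $X^\top X+\gamma I$. With several outputs, $H$ is block diagonal with copies of this matrix. The relative error of a support $S$ is

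$$\mathrm{err}_H(S)=\min_{\mathrm{Supp}(u)\subseteq S}\frac{(w-u)^\top H(w-u)}{w^\top Hw}\in[0,1].$$

SparseGPT [1] and ALPS [3] minimize this error heuristically, while Wanda [2] uses only the diagonal of $H$. MOSP [4] minimizes it for each task over supports that contain the core. Transfer of masks between datasets has been observed experimentally [5].

### 2.2 Sparse Least Squares

For one task, polynomial-time algorithms match the best sparse solution when the budget is enlarged in proportion to a restricted condition number [6, 7]. Lin, Mirrokni and Woodruff [8] rule out every smaller power of that number, under a Small-Set Expansion hypothesis. Their barrier is computational. The one proved here is statistical and has an exact constant.

Our learner is assembled from known tools: the perspective relaxation [9], randomized rounding [6, 10, 11], and exponentiated gradient [12]. What is new is the resulting guarantee for a shared core and the proof that it cannot be improved.

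### 2.3 Learning Across Tasks

We use Baxter's model [13], in which tasks are drawn independently from an unknown distribution. Dimension-free bounds are known in this model for learning continuous representations [14].

The closest discrete problem is submodular meta-learning [15], which also chooses a common set that each task completes. Reconstruction gain is not submodular in general. Dictionary selection [16] treats least squares through weak submodularity, but there each task picks from inside the common set. To our knowledge, no earlier work determines the number of tasks needed for a shared core.

## 3 Learning a Core Support

For $\kappa\ge1$, define

$$\mathcal H_\kappa=\{H\succ0:\ H\succeq \mathrm{diag}(H)/\kappa\}.$$

These are the tasks whose correlation matrix has smallest eigenvalue at least $1/\kappa$. The class contains all diagonal tasks and all tasks of condition number at most $\kappa$. It is convex, so a task may also be a user's preference-weighted mixture of datasets.

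For a distribution $\mathcal D$ on $\mathcal H_\kappa$, the risk of a core $C$ and the benchmark are

$$R_r(C)=\mathbb E_{H\sim\mathcal D}\min_{|P|\le r}\mathrm{err}_H(C\cup P),\qquad R^*=\min_{|C|\le k}R_r(C).$$

The sharing parameter $\alpha$ of [4] equals $k/(k+r)$.

A *learner with inflation* $A\ge1$ sees $w$ and $m$ independent tasks, exactly. It returns a possibly random core $\widehat C$ with $|\widehat C|\le Ak$. Its error is $\mathbb E R_{Ar}(\widehat C)$, and its *excess error* is this quantity minus $R^*$.

Our bounds use the function

$$\psi_\beta(e)=\frac{e}{\beta+(1-\beta)e}.$$

Passing from $e$ to $\psi_\beta(e)$ multiplies the signal-to-error ratio $(1-e)/e$ by $\beta$. For $0<\beta\le1$, the function is increasing, concave and $1/\beta$-Lipschitz on $[0,\infty)$. Logarithms are natural.

### 3.1 Two Straightforward Learners

**Learner 1: Concatenation.** Prune the average Hessian to $k+r$ weights, and keep the best $k$ of them as the core. This is the bilevel problem of [4].

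*Limitation.* It fails even with unlimited diagonal tasks. Let $n=2k$ and $w=\mathbf 1$, and split the second half of the coordinates into $k/r$ blocks of size $r$. A task has diagonal entries $1$ on the first half, $2k/r$ on one uniformly random block, and nearly $0$ elsewhere. Concatenation selects the second half, whose risk tends to $(k-r)/(3k)$. The risk of the first half tends to $0$.

**Learner 2: Empirical risk minimization.** Try every core on the sample. By Hoeffding's inequality and a union bound, $O(k\log(2n/k)/\varepsilon^2)$ tasks give excess error $\varepsilon$ with no inflation.

*Limitation.* This guarantee asks for at least as many tasks as core weights.

### 3.2 Proposed Method

The method learns a fractional core and rounds it once. Assume that $2\le r\le k<n$ and $1\le A\le\kappa$.

#### 3.2.1 A Concave Surrogate

Scale each task so that $w^\top Hw=1$. Put $g=Hw$ and $\Delta=\mathrm{diag}(H)/\kappa$. For $x\in[0,1]^n$, let

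$$G_H(x)=\max_u\Big\{2g^\top u-u^\top Hu-\sum_i\Delta_{ii}\Big(\frac1{x_i}-1\Big)u_i^2\Big\},\tag{1}$$

where $x_i=0$ forces $u_i=0$. For $z\in\mathbb R^n_{\ge0}$, let

$$F_H(z)=\max\{G_H(x):\ x\in[0,1]^n,\ \|(x-z)_+\|_1\le r\}.\tag{2}$$

#### 3.2.2 Core Identification

Set $\varepsilon_0=\sqrt{k\log(n/k)/(rm)}$, $\eta=r\varepsilon_0$ and $z_1=(k/n)\mathbf 1$. For $t=1,\dots,m$, take a supergradient $s_t$ of $F_{H_t}$ at $z_t$ and update

$$z_{t+1,i}=k\,\frac{z_{t,i}\exp(\eta s_{t,i})}{\sum_j z_{t,j}\exp(\eta s_{t,j})}.\tag{3}$$

Let $\bar z$ be the average of $z_1,\dots,z_m$, and put

$$\theta=1-\sqrt{\frac{2\log r}{r}},\qquad \pi(x)=\frac{Ax}{1+(A-1)x}.$$

Put each $i$ in $C$ independently with probability $c_i=\pi(\theta\min(\bar z_i,1))$. Return $\widehat C=C$ if $|C|\le Ak$, and the empty set otherwise.

#### 3.2.3 Task-Specific Support

For a new task, take a maximizer $x$ of (2) at $\bar z$ with $x_i\ge\min(\bar z_i,1)$ for all $i$. Put $c_i'=\pi(\theta x_i)$. Add each $i\notin C$ to $P$ independently with probability $(c_i'-c_i)/(1-c_i)$. Discard $P$ if $|P|>Ar$, and refit the weights.

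**Guarantee.** The following theorem is proved in Appendix A.

**Theorem 1.** *Let $2\le r\le k<n$ and $1\le A\le\kappa$. For every $w$ and every distribution on $\mathcal H_\kappa$,*

$$\mathbb E R_{Ar}(\widehat C)\le\psi_{A/\kappa}\!\left(R^*+2\sqrt{\frac{k\log(n/k)}{rm}}+\sqrt{\frac{2\log r}{r}}\right)+\frac2r .$$

At $A=\kappa$, the function $\psi_{A/\kappa}$ is the identity, so the learner competes with the best core. Diagonal tasks need no inflation. At a fixed density and a fixed private fraction, the number of tasks does not grow with the layer.

#### 3.2.4 Computation Cost

Each training task requires one convex program, namely (1) and (2) combined. Its dual solution supplies $s_t$. A new task requires one more such program and one least-squares fit. Only $O(n)$ numbers are kept between tasks.

## 4 Lower Bounds

The bounds in this section hold for all learners, with unlimited computation. They use layers with one output.

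### 4.1 Optimality of the Error Curve

**Theorem 2.** *Fix $\kappa>1$, $A\ge1$, a rational $\delta\in(0,1]$, $e\in(0,1)$ and $\varepsilon>0$. Put*

$$\beta=\frac{A(1/\kappa+\delta)}{1+\delta}.\tag{4}$$

*There are arbitrarily large layers with $r=\delta k$ on which the following holds. For every learner with inflation $A$ and $m\le n^{1/(2\log\log n)}$ tasks, some distribution on $\mathcal H_\kappa$ satisfies*

$$R^*\le e+\varepsilon\qquad\text{and}\qquad\mathbb E R_{Ar}(\widehat C)\ge\psi_\beta(e)-\varepsilon .$$

*For each integer $s\ge3$, the same conclusion holds for $m\le k^{1-2/s}$ on another family of layers, with $\log n=O(\log^s k)$.*

As $\delta\to0$, we have $\beta\to A/\kappa$. The curve that Theorem 1 reaches with $O(\log n)$ tasks therefore cannot be improved with vastly more.

The proof, in Appendix B, hides the graph of a low-degree polynomial as the best core. Each task reveals one value of the polynomial. It also checks that value against the entire core, along the lines through one point. A core that cannot predict the value does no better than weights scattered at random, and those earn only a $1/\kappa$ share.

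### 4.2 Well-Conditioned Layers of Fixed Density

The tasks in Theorem 2 have some large eigenvalues, and $n/k$ grows. The next theorem, proved in Appendix C, removes both features.

**Theorem 3.** *Fix $\kappa>1$ and a rational $\delta\in(0,1]$. In each case below, there are $\varepsilon>0$ and arbitrarily large layers with $n=O(k)$ and $r=\lfloor\delta k\rfloor$ such that every learner with inflation $A$ and $m$ tasks has excess error at least $\varepsilon$ on some distribution of tasks with condition number at most $\kappa$.*

*(i) $A\ge1$ is any constant for which $\beta<1$ in (4), and $m\le c\log k$, for a suitable constant $c>0$.*

*(ii) $1\le A\le A_0$, for a suitable $A_0=A_0(\kappa,\delta)>1$, and $m\le k/\log^{c'}k$, for a suitable constant $c'$.*

For example, take $\kappa=1.01$. On the layers in (ii), a budget larger by 1% reduces the number of tasks needed for excess error below $\varepsilon$ from nearly linear to a constant.

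**Corollary 4.** *Fix $\kappa>1$ and $A\ge1$. Consider either $\mathcal H_\kappa$ or the tasks of condition number at most $\kappa$. The following are equivalent.*

*(a) $A\ge\kappa$.*

*(b) For all $\delta,\nu,\varepsilon>0$ there is an $m$ with this property: on every layer with $\nu n\le k<n$ and $\delta k\le r\le k$, some learner with inflation $A$ and $m$ tasks has excess error at most $\varepsilon$ for every task distribution.*

*Proof.* Suppose that $A\ge\kappa$. Use Theorem 1 with inflation $\kappa$ when $r$ exceeds a constant depending on $\varepsilon$. The remaining layers have bounded size, and Learner 2 handles them. If $A<\kappa$, then $\beta<1$ for small $\delta$, and Theorem 3(i) contradicts (b). ∎

## 5 Conclusion

A shared core can be learned from few tasks, at a price set by the smallest eigenvalue of the correlation matrices. Enlarging the budgets by $\kappa$ removes the loss. No smaller factor does so in general.

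*Limitations.* The results concern worst-case layer-wise error and do not address perplexity. Real layers may have a large $\kappa$ and still be easier than our examples. Theorems 1 and 2 meet only as $r/k\to0$, and the exact curve for a fixed private fraction remains open. The constants $\varepsilon$ and $A_0-1$ in Theorem 3(ii) are small.

## A Proof of Theorem 1

We use two lemmas, proved in Sections A.1 and A.2.

**Lemma 1.** *For $H\in\mathcal H_\kappa$, the functions $G_H$ and $F_H$ are concave and nondecreasing, with values in $[0,1]$. Moreover, $G_H(\mathbf 1_S)=1-\mathrm{err}_H(S)$. At a point $z$ with positive entries, every supergradient $s$ of $F_H$ satisfies $0\le s_i\le1/r$ and $\langle s,z\rangle\le1$.*

**Lemma 2.** *Let $x\in(0,1]^n$, and let $S$ contain each $i$ independently with probability $\pi(x_i)$. Then $\mathbb E\,\mathrm{err}_H(S)\le\psi_{A/\kappa}(1-G_H(x))$.*

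*Proof of Theorem 1.* The bound is trivial if $\varepsilon_0>1$, so assume $\eta\le r$. Let $C^*$ be an optimal core of size exactly $k$, and put $\Phi_t=\sum_{i\in C^*}\log(1/z_{t,i})$. Then $\Phi_1=k\log(n/k)$, and $\Phi_t\ge0$ by the AM–GM inequality.

We use $\exp(y)\le1+y+y^2$ on $[0,1]$, then $\log(1+y)\le y$, then Lemma 1:

$$\Phi_t-\Phi_{t+1}=\eta\langle s_t,\mathbf 1_{C^*}\rangle-k\log\Big(\frac1k\sum_iz_{t,i}\exp(\eta s_{t,i})\Big)\ge\eta\langle s_t,\mathbf 1_{C^*}-z_t\rangle-\frac{\eta^2}r .$$

Summing and using concavity gives

$$\frac1m\sum_{t=1}^m\big(F_{H_t}(\mathbf 1_{C^*})-F_{H_t}(z_t)\big)\le\frac{k\log(n/k)}{\eta m}+\frac\eta r=2\varepsilon_0 .$$

By Lemma 1, $\mathbb EF_H(\mathbf 1_{C^*})\ge1-R^*$. Also, $z_t$ is independent of $H_t$. Taking expectations and using concavity again, a fresh task $H$ satisfies

$$\mathbb EF_H(\bar z)\ge1-R^*-2\varepsilon_0.\tag{5}$$

Condition on $\bar z$ and $H$. The maximizer $x$ required in Section 3.2.3 exists because $G_H$ is nondecreasing. Before any discarding, $C\cup P$ contains the coordinates independently, with probabilities $\pi(\theta x_i)$. Concavity gives $G_H(\theta x)\ge\theta F_H(\bar z)$. Lemma 2, Jensen's inequality and (5) now yield

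$$\mathbb E\,\mathrm{err}_H(C\cup P)\le\psi_{A/\kappa}(R^*+2\varepsilon_0+1-\theta).$$

The function $\pi$ is $A$-Lipschitz and $\pi(0)=0$. Hence, conditionally, $|C|$ and $|P|$ are sums of independent indicators with means at most $\theta Ak$ and $\theta Ar$. By Chernoff's bound, such a sum with mean at most $\theta b$ exceeds $b$ with probability at most $\exp(-(1-\theta)^2b/2)$. This is at most $1/r$ for $b\ge r$. Errors lie in $[0,1]$, so discarding adds at most $2/r$. ∎

### A.1 Proof of Lemma 1

The objective in (1) equals

$$2g^\top u-u^\top(H-\Delta)u-\sum_i\Delta_{ii}u_i^2/x_i .$$

It is jointly concave in $(u,x)$ because $H\succeq\Delta$, and it is nondecreasing in $x$. It vanishes at $u=0$ and never exceeds $1-(w-u)^\top H(w-u)$. For $x=\mathbf 1_S$ and $u$ supported in $S$, it equals this last expression. This proves the claims about $G_H$.

The constraint in (2) is jointly convex in $(x,z)$ and loosens as $z$ increases. Thus $F_H$ is also concave and nondecreasing, with values in $[0,1]$.

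Monotonicity gives $s\ge0$. The supergradient inequality at $0$ gives $\langle s,z\rangle\le F_H(z)-F_H(0)\le1$.

Finally, obtain $z'$ from $z$ by lowering coordinate $i$ by $h\in(0,z_i)$. If $x$ is feasible for $z$, then $\frac r{r+h}x$ is feasible for $z'$. So $F_H(z')\ge\frac r{r+h}F_H(z)$, and

$$hs_i\le F_H(z)-F_H(z')\le h/r.\qquad∎$$

### A.2 Proof of Lemma 2

Write $G=G_H(x)$. The case $G=0$ is trivial. Otherwise, let $u$ attain (1), and let $V$ be the sum over $i$ in (1). Optimality under rescaling of $u$ gives

$$g^\top u=u^\top Hu+V=G.$$

By Cauchy–Schwarz, $u^\top Hu\ge(g^\top u)^2$. Hence $V\le G(1-G)$.

Put $U_i=u_i\mathbf 1[i\in S]/\pi(x_i)$, so that $\mathbb EU=u$. Since $1/\pi(x_i)-1=(1/x_i-1)/A$, independence gives

$$\mathbb E\,U^\top HU=u^\top Hu+(\kappa/A)V.$$

Use $tU$ as the pruned vector, with the best deterministic scalar $t$. Then

$$\mathbb E\,\mathrm{err}_H(S)\le1-\frac{G^2}{G+(\kappa/A-1)V}\le1-\frac{G}{1+(\kappa/A-1)(1-G)}=\psi_{A/\kappa}(1-G).\qquad∎$$

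## B Proof of Theorem 2

The construction uses the local list decoding of Reed–Muller codes along lines, as in [17].

**Parameters.** Let $\eta>0$ be small. In this appendix, constants in $O(\eta)$ depend only on $\kappa,A,\delta,e$. Put

$$\kappa_0=\kappa-\eta>1,\quad\mu=\frac{1-e}e,\quad M=\frac A\eta,\quad M'=\frac{M+1}{\eta^2},\quad\Lambda=\frac M{\eta^2}.$$

Fix an integer $q\ge(\Lambda/\delta^2+\mu)/\eta$ such that $\delta q$ is an integer. Let $d,D\ge2$, and let $p\ge p_0D$ be prime. Here $p_0\ge2M'/\eta^2$ is a sufficiently large constant, independent of $d$ and $D$. Let $\mathcal L$ contain one nonzero vector from each one-dimensional subspace of $\mathbb F_p^d$.

**The layer.** The coordinates are partitioned into groups of two kinds.

- For each $v\in\mathbb F_p^d$ and $a\in\mathbb F_p$, there is a *point group* $(v,a)$ of size $q$. On it, $w=1/p$.
- For each $h\in\mathcal L$ and each univariate polynomial $\varphi$ of degree at most $D$, there is a *line group* $(h,\varphi)$ of size $\delta q(p-1)$. On it, $w=p^{-D}$.

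Put $k=qp^d$, $r=\delta k$, $r_0=\delta q(p^d-1)$ and $N=k+r_0$. Then $n=kp+r_0p^{D+1}$.

**The tasks.** A task is indexed by $(j,\sigma)\in\mathbb F_p^d\times\mathbb F_p$. Its *active* groups are all point groups, together with the line groups having $\varphi(0)=\sigma$. Write $\bar u_\omega$ for the mean of $u$ on a group $\omega$. Let $L(u)$ be the sum of the entries of $u$ in active groups. Define

$$B(u)=\sum_\omega B_\omega(u),\qquad B_\omega(u)=\kappa_0\|u_\omega\|^2-(\kappa_0-1)|\omega|\bar u_\omega^2,\tag{6}$$

$$Q(u)=q\sum_{h\in\mathcal L}\ \sum_{t\ne0}\ \sum_{a\in\mathbb F_p}\Big(\bar u_{(j+th,\,a)}-\sum_{\varphi(0)=\sigma,\ \varphi(t)=a}\bar u_{(h,\varphi)}\Big)^2,$$

$$u^\top H_{j,\sigma}u=B(u)+\Lambda Q(u)+\frac\mu NL(u)^2 .$$

We have $B_\omega(u)\ge\|u_\omega\|^2$, so $H_{j,\sigma}\succeq I$. Every diagonal entry is at most $\kappa_0+\Lambda/(\delta^2q)+\mu/N\le\kappa$. Hence $H_{j,\sigma}\in\mathcal H_\kappa$.

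Let $\mathcal P$ be the space of polynomials on $\mathbb F_p^d$ of total degree at most $D$. Its dimension is $J=\binom{d+D}{d}$. For $f\in\mathcal P$, the distribution $\mathcal D_f$ draws $j$ uniformly and returns $H_{j,f(j)}$.

The next two lemmas are proved in Sections B.1 and B.2.

**Lemma 3.** *Under every $\mathcal D_f$, we have $R^*\le e+O(\eta)$.*

**Lemma 4.** *Fix $C$ with $|C|\le Ak$. With probability at least $1-2\eta$ over a uniform pair $(j,\sigma)$, every $P$ with $|P|\le Ar$ satisfies $\mathrm{err}_{H_{j,\sigma}}(C\cup P)\ge\psi_\beta(e)-O(\eta)$.*

*Proof of Theorem 2.* Draw $f$ uniformly from $\mathcal P$, and let $m\le\eta J$. Condition on the sampled pairs and on the learner's randomness. This fixes $\widehat C$.

Let $T$ be the set of points whose evaluation functional on $\mathcal P$ lies in the span of the sampled ones. We claim that $|T|/p^d\le m/J$, a bound also found in [18]. Choose $J$ points with linearly independent evaluation functionals. Every translate of this set has the same property, so it meets $T$ in at most $m$ points. Averaging over translates proves the claim.

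For a fresh $j\notin T$, the value $f(j)$ is conditionally uniform. The fresh pair $(j,f(j))$ is therefore within total variation distance $\eta$ of uniform. By Lemma 4, the learner's error averaged over $f$ is at least $\psi_\beta(e)-O(\eta)$. Some $f$ attains this bound, and Lemma 3 applies to it. Take $\eta$ small in terms of $\varepsilon$.

It remains to choose the sizes. Take $p=\Theta(D)$ and let $d\to\infty$.

- If $D=d$, then $\log n=(2+o(1))d\log d$ and $\log J=(2\log2+o(1))d$. So $J=n^{(\log2+o(1))/\log\log n}$. Since $\log2>1/2$, eventually $\eta J\ge n^{1/(2\log\log n)}$.
- If $D=d^s$, then $\log k=(s+o(1))d\log d$ and $J\ge(D/d)^d=k^{1-1/s-o(1)}$. So eventually $\eta J\ge k^{1-2/s}$. Also $\log n=O(d^s\log d)=O(\log^sk)$. ∎

### B.1 Proof of Lemma 3

Exactly $p^{D-1}$ polynomials $\varphi$ take two prescribed values at two distinct points. Hence every linear form appearing in $Q$ vanishes at $w$. Direct counting also gives

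$$L(w)=N,\qquad B(w)=k/p+r_0p^{1-D}\le N/p.$$

Thus $w^\top H_{j,\sigma}w=\mu N+B(w)$. Define

$$\mathcal E(u)=B(u)+\Lambda Q(u)+\frac\mu N(N-L(u))^2 .$$

By the triangle inequality, the square roots of $\mathcal E(u)$ and $(w-u)^\top H_{j,\sigma}(w-u)$ differ by at most $\sqrt{N/p}$. Also $\mathcal E(0)=\mu N$. So, when $p_0$ is large, every $S$ satisfies

$$\Big|\mathrm{err}_{H_{j,\sigma}}(S)-\frac1{\mu N}\min_{\mathrm{Supp}(u)\subseteq S}\mathcal E(u)\Big|\le\eta.\tag{7}$$

Take the groups $(v,f(v))$ as the core, which has size $k$. For the task $(j,f(j))$, add the groups $(h,\,t\mapsto f(j+th))$ for $h\in\mathcal L$. These contain $r_0\le r$ weights.

Let $u$ equal a constant $y$ on this support. Then $B(u)=y^2N$, $Q(u)=0$ and $L(u)=yN$. The choice $y=\mu/(1+\mu)$ gives $\mathcal E(u)/(\mu N)=1/(1+\mu)=e$. Now apply (7). ∎

### B.2 Proof of Lemma 4

**Step 1: the contribution of one group.** Assume that $P\cap C=\emptyset$, and let $u$ be supported in $S=C\cup P$. In a group $\omega$, let $\rho_C$ and $\rho_P$ be the densities of $C$ and $P$, and let $\rho=\rho_C+\rho_P$.

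Cauchy–Schwarz gives $\rho\|u_\omega\|^2\ge|\omega|\bar u_\omega^2$. Therefore

$$(|\omega|\bar u_\omega)^2\le|\omega|\,\chi(\rho)\,B_\omega(u),\qquad\chi(\rho)=\frac{\rho}{\kappa_0-(\kappa_0-1)\rho}.\tag{8}$$

Since $\chi(\rho)/\rho$ is convex,

$$\chi(\rho)\le\rho/\kappa_0+(1-1/\kappa_0)\rho^2\le\rho.\tag{9}$$

Call a point group *light* if $\rho_C<\eta$, and *heavy* otherwise. In a light group, $\rho^2\le\rho_P+2\eta\rho$, so

$$\chi(\rho)\le\rho_C/\kappa_0+\rho_P+2\eta\rho.\tag{10}$$

The set $Z$ of heavy groups depends only on $C$. It satisfies $q|Z|\le Mk$.

**Step 2: few polynomials fit the heavy groups.** For $h\in\mathcal L$, let

$$Z_h=\{(t,a):\ t\ne0,\ (j+th,a)\in Z\}.$$

Call $\varphi$ *popular* on $h$ if its graph contains more than $\eta p$ elements of $Z_h$. This notion does not involve $\sigma$.

If $|Z_h|\le M'p$, there are at most $2M'/\eta$ popular polynomials. This is the Johnson bound, proved as follows. Suppose there are $b\ge1$ of them, with $I>b\eta p$ incidences with $Z_h$ in total. Two distinct polynomials agree in at most $D$ points. By Cauchy–Schwarz and $D\le\eta^2p/(2M')$,

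$$\frac{I^2}{M'p}\le I+b^2D\le I+\frac{I^2}{2M'p}.$$

Thus $I\le2M'p$, and $b\le2M'/\eta$.

**Step 3: exceptional weights are rare.** Call $h$ *bad* if $|Z_h|>M'p$, or if some popular $\varphi$ has $\varphi(0)=\sigma$. Call a group *exceptional* if it is

- an active line group,
- a heavy group at the point $j$, or
- a heavy group at a point $j+th$, with $t\ne0$ and $h$ bad.

A given line group is exceptional with probability $1/p$. Now fix a heavy group $(v,a)$. Given $j\ne v$, the line through $j$ and $v$ is a uniform line through $v$. It contains any other given point with probability at most $p^{1-d}$. For its direction $h$,

$$\mathbb E|Z_h|\le p+|Z|p^{1-d}\le(M+1)p.$$

By Markov's inequality and Step 2, the group $(v,a)$ is exceptional with probability at most

$$p^{-d}+\eta^2+\frac{2M'}{\eta p}.$$

Both probabilities are at most $2\eta^2$ when $p_0$ is large. So, with probability at least $1-2\eta$, exceptional groups contain at most $\eta Ak$ elements of $C$. Assume this event, which does not depend on $P$.

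**Step 4: bounding $L(u)$.** Write $L=L_1+L_2$. Here $L_1$ collects the light and exceptional groups, and $L_2$ collects the remaining heavy groups.

By (8)–(10) and Cauchy–Schwarz,

$$L_1(u)^2\le\big(Ak/\kappa_0+Ar+2\eta A(k+r)+\eta Ak\big)B(u)\le(\beta+O(\eta))NB(u).$$

In $L_2$, replace each $\bar u_{(j+th,a)}$ by the corresponding inner sum in $Q$. By Cauchy–Schwarz, this changes $L_2$ by at most $\sqrt{q|Z|Q(u)}\le\eta\sqrt{k\Lambda Q(u)}$.

The directions involved in $L_2$ are not bad. So, after the replacement, each active line group appears at most $\eta p$ times. The new sum therefore has absolute value at most

$$q\eta p\sum_{h\in\mathcal L}\sum_{\varphi(0)=\sigma}|\bar u_{(h,\varphi)}|\le\frac{2\eta}\delta\|u\|_1\le\frac{2\eta}\delta\sqrt{|S|\,B(u)} .$$

Since $|S|\le2Ak$, these estimates combine to give

$$L(u)^2\le\tilde\beta N\big(B(u)+\Lambda Q(u)\big),\qquad\tilde\beta=\beta+O(\eta).$$

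Consequently,

$$\frac{\mathcal E(u)}{\mu N}\ge\min_{y\in\mathbb R}\Big\{\frac{y^2}{\mu\tilde\beta}+(1-y)^2\Big\}=\frac1{1+\mu\tilde\beta}\ge\psi_\beta(e)-O(\eta).$$

Together with (7), this proves the lemma. ∎

## C Proof of Theorem 3

### C.1 Proof of Part (i)

Let $p$ be a large fixed prime. Index the coordinates by $\mathbb F_p^d$, and put $w=\mathbf 1$ and $k=p^{d-1}$.

For $h\ne0$, let $H_h$ be the matrix of the form (6) with $\kappa_0=\kappa$, whose groups are the lines parallel to $h$. Its eigenvalues are $1$ and $\kappa$, and $H_hw=w$. Inequality (8) is an equality for vectors that are constant on $S\cap\omega$. Optimizing over each line therefore gives

$$n\big(1-\mathrm{err}_{H_h}(S)\big)=\sum_\omega p\,\chi(\rho_\omega).\tag{11}$$

Draw a uniform hyperplane $X$ through the origin. Each task draws $h$ uniformly from $X\setminus\{0\}$. The core $X$, completed by $\lfloor r/p\rfloor$ further lines, makes (11) at least $k+r-p$.

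Condition on $m\le d-2$ sampled directions, with span $U$, and on the learner's core $C$. A fresh direction lies in $U$ with probability at most $1/p$. Otherwise, by symmetry, it is uniform outside $U$. In that case two given points share a line with probability at most

$$\frac{p-1}{p^d-p^{d-2}}\le\frac1k.$$

Let $Y=\sum_\omega p\,\rho_{C,\omega}^2$. This is the sum, over $i\in C$, of the density of $C$ on the line through $i$. Hence $\mathbb EY\le Ak(A+2)/p$.

By (9) and Cauchy–Schwarz, for every $|P|\le Ar$ the value of (11) at $C\cup P$ is at most

$$Ak/\kappa+Ar+Y+2\sqrt{ArY}.$$

Its expectation is at most $\beta(1+\delta)k+O(k/\sqrt p)$. Since $\beta<1$, we can fix $p$ so that this falls short of $k+r-p$ by $\Omega(k)$ as $d\to\infty$. Dividing by $n=pk$ gives a constant excess error for some $X$. Finally, $d-2=\Omega(\log k)$. ∎

### C.2 Proof of Part (ii)

We use two published results.

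**Fact 1** ([19]). *There is $d_0>0$ such that, for infinitely many $\ell$, some binary linear code of length $\ell$ has dimension and distance at least $d_0\ell$, and has a membership circuit of size $O(\ell)$.*

**Fact 2** (short assignment testers; [20], building on [21]). *There are a finite alphabet $\Sigma$ and $c_0>0$ with the following property. Every satisfiable Boolean circuit of size $s$ yields at most $s\log^{O(1)}s$ constraints on its inputs and on auxiliary $\Sigma$-valued variables. Each constraint involves at most two variables. Every accepted input extends to an assignment satisfying all constraints. An assignment whose input is at relative Hamming distance $\xi$ from the accepted inputs violates at least a $c_0\xi$ fraction of them.*

Constants below may depend on $\kappa$ and $\delta$.

**Tests.** Take a code from Fact 1. Let $\mathcal J$ be an information set, so that $|\mathcal J|\ge d_0\ell$ and a uniform codeword has independent uniform bits on $\mathcal J$. For $j\in\mathcal J$ and $\sigma\in\{0,1\}$, apply Fact 2 to the statement "$y$ is a codeword and $y_j=\sigma$."

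Choose a multiple $k\le\ell\log^{O(1)}\ell$ of $\ell$ such that $r=\delta k$ is an integer no smaller than any of the constraint counts. Repeat the constraints as evenly as possible to obtain exactly $r$ *constraint tests*. This at most halves $c_0$. For each input variable, add $k/\ell$ *reading tests*, which involve only that variable and accept both values.

**Coordinates.** As in [22], a *vertex* is a test together with an assignment that it accepts. Each test has at most $a=\max(|\Sigma|,2)^2$ vertices. Put $n=6(k+ar)$ and $w=\mathbf 1$.

The $2k$ reading vertices occupy the same coordinates in every task. The constraint vertices of task $(j,\sigma)$ are placed in a region $\Pi_\sigma$ of $ar$ further coordinates, with $\Pi_0\cap\Pi_1=\emptyset$. Coordinates that are not vertices of a task are its *dummies*. Their number $n_0$ is at least twice the number of vertices.

For a codeword $y$, let $C_y$ be the set of $k$ reading vertices that agree with $y$.

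**Tasks.** Build a symmetric nonnegative matrix $W$ as follows.

1. Join distinct vertices of the same test with weight $1/(3a)$.
2. For each variable $v$, occurring in $n_v$ tests, add weight $1/(3an_v)$ between any two vertices of different tests that disagree on $v$. Each row sum $d_i$ is now at most $1$.
3. Join each vertex $i$ to every dummy with weight $(1-d_i)/n_0$.
4. Give each dummy the loop that brings its row sum to $1$. This loop has weight at least $1/2$.

Then $W$ is doubly stochastic. Put

$$H_{j,\sigma}=I+\tau W,\qquad\tau=\min\Big\{\frac13,\frac{\kappa-1}{\kappa+1}\Big\}.$$

This matrix has condition number at most $\kappa$. With $W_S$ denoting the principal submatrix,

$$1-\mathrm{err}_{H_{j,\sigma}}(S)=\frac{1+\tau}n\,\mathrm{val}(S),\qquad\mathrm{val}(S)=\mathbf 1^\top(I+\tau W_S)^{-1}\mathbf 1.$$

Let $b(S)=\mathbf 1^\top W_S\mathbf 1$. For $|x|\le1/3$, we have $(1+x)^{-1}\le1-x+\frac32x^2$. Also $\|W_S\mathbf 1\|^2\le b(S)$, since the entries of $W_S\mathbf 1$ lie in $[0,1]$. Hence

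$$\mathrm{val}(S)\le|S|-\frac\tau2\,b(S).\tag{12}$$

If $y_j=\sigma$, a satisfying assignment extends $C_y$ by $r$ vertices to a set with $W_S=0$. This set has value $k+r$. The next lemma, proved in Section C.3, is a robust converse.

**Lemma 5.** *In task $(j,\sigma)$, suppose that $|S|\le(1+\xi)(k+r)$ and $\mathrm{val}(S)\ge(1-\xi)(k+r)$. Then some codeword $y$ with $y_j=\sigma$ satisfies $|S\setminus(C_y\cup\Pi_\sigma)|=O(\xi k)$.*

Take a small constant $\xi>0$, and put $A_0=1+\xi/8$. Say that a core $C$ with $|C|\le A_0k$ *serves* $(j,\sigma)$ if $\mathrm{val}(C\cup P)\ge(1-\xi)(k+r)$ for some $|P|\le A_0r$. By (12), this forces $|C|\ge k-O(\xi k)$.

Suppose that $C$ serves both $(j,0)$ and $(j,1)$. Lemma 5 gives distinct codewords $y,y'$ such that all but $O(\xi k)$ elements of $C$ lie in

$$(C_y\cup\Pi_0)\cap(C_{y'}\cup\Pi_1)=C_y\cap C_{y'}.$$

This set has at most $(1-d_0)k$ elements, which is a contradiction for small $\xi$.

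Now draw a uniform codeword $y$. Each task is $(j,y_j)$, for a uniform $j\in\mathcal J$. If $m\le d_0\ell/2$, a fresh index is unseen with probability at least $1/2$. Its bit is then uniform and independent of the learner's core. So the core fails to serve the fresh task with probability at least $1/4$.

The learner's value never exceeds $A_0(k+r)$. Its expected value is therefore at most

$$(A_0-\xi/4)(k+r)=(1-\xi/8)(k+r),$$

whereas $C_y$ always attains $k+r$. For some $y$, the excess error is at least $\xi(k+r)/(8n)$, a positive constant. Since $\ell\ge k/\log^{O(1)}k$, part (ii) follows. ∎

### C.3 Proof of Lemma 5

By (12), $|S|\ge(1-\xi)(k+r)$ and $b(S)=O(\xi k)$.

The set $S$ has at most $2b(S)$ dummies. At most $3a\,b(S)$ of its vertices share their test with another vertex of $S$. Remove all of these. The remaining set $S'$ has at most one vertex per test, and it covers all but $O(\xi k)$ of the $k+r$ tests.

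Give each variable its most frequent value in $S'$, breaking ties arbitrarily. We count the vertices of $S'$ that disagree with this assignment. Let $s_v$ be the number of covered tests that involve $v$.

- Suppose $s_v\ge n_v/2$. A vertex that disagrees on $v$ conflicts with at least $s_v/2\ge n_v/4$ vertices of $S'$. Its row sum in $W_S$ is then at least $1/(12a)$. There are at most $12a\,b(S)$ such vertices in total.
- Suppose $s_v<n_v/2$. Then at most $s_v<n_v-s_v$ vertices disagree on $v$. The sum of $n_v-s_v$ over all variables is at most twice the number of uncovered tests.

So only $O(\xi k)$ vertices of $S'$ disagree with the assignment. A test covered by an agreeing vertex is satisfied. The assignment therefore violates only an $O(\xi)$ fraction of the $r$ constraint tests.

By Fact 2, its input differs in $O(\xi\ell)$ positions from some codeword $y$ with $y_j=\sigma$. Each position has $k/\ell$ reading tests, so only $O(\xi k)$ reading vertices of $S$ lie outside $C_y$. All constraint vertices lie in $\Pi_\sigma$, which completes the proof. ∎
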